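\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\dist}{dist}

\title{The Critical Width for Compressing Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wide neural networks can often be replaced by much narrower ones. For analytic activations, Wang, Wang and Ziyin recently showed that width $O((\log(1/\eps))^{d})$ suffices for uniform error $\eps$ on $d$-dimensional inputs, provided the input domain is small relative to a radius of holomorphy. We remove this condition and halve the exponent. Every network with an analytic activation and at least two hidden layers has a same-depth approximation of width $O((\log(1/\eps))^{d/2})$, uniformly over all networks with a given weight bound. For sigmoid, tanh, softplus and SiLU we prove a matching lower bound against all approximations with weights polynomial in $1/\eps$. With at least three hidden layers, we also determine the optimal width for inputs near an analytic manifold. The construction compresses two layers jointly, so that every entry of the matrix between them carries information.
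\end{abstract}

\section{Introduction}
\label{sec:intro}

Trained networks tolerate the removal of a large share of their parameters \citep{han2016}. The width at which a network was trained therefore says little about the width needed to represent its function.

How small can the latter be? More precisely, suppose a deep teacher network has bounded weight norms and arbitrary width. What is the least width of a student, with the same depth and activation, that reproduces the teacher to error $\eps$ on a whole input domain?

\citet{wang2026} gave an upper bound for analytic activations. They prune one layer at a time while matching input derivatives at the origin, and reach width $O((\log(1/\eps))^d)$ in input dimension $d$. Their theorem requires the input radius $R$ to be smaller than an effective holomorphic radius $\rho$, a condition that fails for every trained network in their experiments. They leave open whether there is a critical width with a matching lower bound, and what happens for inputs that are only close to a low-dimensional manifold.

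We improve their theorem and answer both questions. Put $k=\log(1/\eps)$. To accuracy $\eps$, a teacher is a polynomial with $O(k^d)$ coefficients. Layer-wise compression spends one neuron on each coefficient. Two adjacent layers of width $n$, however, are joined by $n^2$ weights. We show that a constant number of these weights per coefficient is enough. For a fixed output dimension, the compressed widths are then
\begin{equation}
\label{eq:intro}
d_\ell'=O\bigl((\log(1/\eps))^{d/2}\bigr),\qquad \ell=1,\dots,L-1,
\end{equation}
and the bound on the number of parameters falls from $O(k^{2d})$ to $O(k^d)$. Together with our lower bounds, this supports a simple principle:
\begin{quote}
\textit{The critical width of a deep network is the square root of the number of coefficients needed to describe its function.}
\end{quote}

The paper makes three contributions.
\begin{itemize}
\item A deep compression theorem (Theorem~\ref{thm:deep}) that attains Eq.~\eqref{eq:intro} with no radius condition and no global Lipschitz condition. For the usual activations, the student's weights can be kept below any prescribed positive power of $1/\eps$, up to a constant. The main step is a two-layer block for polynomials (Theorem~\ref{thm:block}).
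\item An extension to inputs within distance $\delta$ of an $m$-dimensional analytic manifold (Theorem~\ref{thm:manifold}). The width interpolates between $k^{m/2}$ and $k^{d/2}$ as $\delta$ grows.
\item Matching lower bounds, proved for classes of actual teacher networks (Theorem~\ref{thm:critical}). They also show that the exponent $d$ is optimal for one hidden layer.
\end{itemize}

Section~\ref{sec:setup} defines the teacher class, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:idea} explains the two-layer block. Section~\ref{sec:deep} states the results for deep networks, and Section~\ref{sec:discussion} describes their limits. All proofs are in the appendix.

\section{Problem setup}
\label{sec:setup}

A network $F:\R^d\to\R^q$ of depth $L\ge2$ is given by
\[
h^{(0)}=x,\qquad h^{(\ell)}=\sigma\bigl(W^{(\ell)}h^{(\ell-1)}+b^{(\ell)}\bigr)\quad(1\le\ell<L),\qquad F(x)=W^{(L)}h^{(L-1)}+b^{(L)}.
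\]
Its \emph{width} is the size of the largest of its $L-1$ hidden layers. Its \emph{weight norm} is
\[
\wt(F)=\max_{\ell,j}\bigl(\|W^{(\ell)}_{j,:}\|_1+|b^{(\ell)}_j|\bigr).
\]
For $B\ge1$, the \emph{teacher class} $\T_{L,B}$ consists of all depth-$L$ networks with $\wt(F)\le B$, whatever their widths. Every finite network belongs to such a class, and all our bounds are uniform over it.

Inputs lie in a set $\Omega\subseteq Q=[-1,1]^d$. Any bounded domain can be rescaled into $Q$ at the cost of changing $B$. We write $\|f\|_\Omega=\sup_{x\in\Omega}\|f(x)\|_\infty$. Unless stated otherwise, $0<\eps\le1/e$ and $k=\log(1/\eps)\ge1$.

\begin{assumption}[Activation]
\label{asm:sigma}
The function $\sigma:\R\to\R$ is real analytic and is not a polynomial.
\end{assumption}

This is our only standing assumption. For polynomial activations, exact compression to constant width is possible (Appendix~\ref{app:prune}).

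\paragraph{Conditioning of the activation.}
Each derivative of $\sigma$ has only countably many zeros. We can therefore fix $b_0\in[-\frac12,\frac12]$ such that $a_j=\sigma^{(j)}(b_0)/j!$ is nonzero for every $j\ge0$. For $u\ge1$ put
\[
\Gamma(u)=2^u\max\Bigl\{1,\ \max_{0\le j\le u+1}|a_j|^{-1}\Bigr\}.
\]
The growth of $\Gamma$ affects the size of the student's weights, but not our upper bounds on its width.

\begin{lemma}[Standard activations]
\label{lem:standard}
For sigmoid, tanh, softplus and SiLU, one can choose $b_0$ so that $\Gamma(u)\le C^u$. For GELU, one can choose $b_0$ so that $\Gamma(u)\le(2u)^{Cu}$.
\end{lemma}

We call these five activations \emph{standard} and always make this choice for them. All five are globally Lipschitz.

\section{Related works}
\label{sec:related}

\paragraph{Theoretical compression bounds.}
The closest work is \citet{wang2026}, from which we take the problem. Their student consists of reweighted teacher neurons, and its weights grow only polylogarithmically in $1/\eps$. Proposition~\ref{prop:prune} keeps both features while removing their radius and Lipschitz conditions. Our main construction gives up both features to halve the exponent. They also compare their bound with the entropy of balls of analytic functions, and note that a lower bound would require the teacher class to contain a comparably large set. We construct such a set in Appendix~\ref{app:lower}.

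\paragraph{Approximation of analytic functions.}
\citet{mhaskar1996} obtains error $\exp(-cn^{1/d})$ with one hidden layer of width $n$. His device of producing monomials by finite differences in the weights underlies our Lemma~\ref{lem:shared}. The two-hidden-layer tanh networks of \citet{deryck2021} give error $\exp(-cn^{1/(d+1)}\log n)$. Our construction gives $\exp(-cn^{2/d})$ with two hidden layers (Remark~\ref{rem:analytic}). For ReLU networks of fixed depth, the worst-case error is only algebraically small in $n$ \citep{lai2026}. Uniform analyticity of norm-bounded shallow networks is used by \citet{attali2026} to limit their power on non-analytic targets.

\paragraph{Square-root width.}
For targets of finite smoothness, rates governed by the square of the width are known for ReLU \citep{lu2021} and sigmoid networks \citep{langer2021}. \citet{madden2024} shows that $\Theta(\sqrt{Dq})$ neurons are necessary and sufficient to interpolate $D$ generic data points with $q$ outputs, for non-polynomial analytic activations. His proof bounds the rank of the Jacobian with respect to the middle matrix, and we linearize in the same matrix. A rank bound on a finite data set controls neither the error between data points nor the size of the weights. Our problem requires both.

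\paragraph{Sources of the techniques.}
Writing exponents as two digits is the baby-step giant-step method of \citet{paterson1973}. A Chebyshev version is used in homomorphic encryption \citep{chen2019}, and \citet{lovett2011} obtains a square-root saving in multiplications for multivariate polynomials. Charts and partitions of unity are standard for networks on manifolds \citep{shaham2018}. Our lower bound uses the entropy method \citep{kolmogorov1961}, which was applied to networks with polynomially bounded weights by \citet{bolcskei2019}.

\section{Proof idea for compressing two layers}
\label{sec:idea}

To explain the construction, take $d=q=1$. Let $T_j$ be the Chebyshev polynomial of degree $j$.

\paragraph{Global expansion.}
A Taylor series at the origin need not converge on all of $Q$, and this is the source of the radius condition. A Chebyshev series converges geometrically as soon as the function is holomorphic in some complex neighborhood of $Q$, however thin. One such neighborhood serves the whole class $\T_{L,B}$. Hence every teacher is within $\eps$ of a polynomial $p$ of degree less than $K=O(k)$.

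\paragraph{Digit splitting.}
Let $\mu=\lceil\sqrt K\rceil$. Writing degrees in base $\mu$ gives
\[
p(x)=\sum_{\beta<\mu}T_\beta\bigl(T_\mu(x)\bigr)\,p_\beta(x),\qquad\deg p_\beta<\mu.
\]
Each of $T_\beta$, $T_\mu$ and $p_\beta$ has degree at most $\mu$. A single set of $O(\mu)$ neurons approximately spans all polynomials of that degree. These neurons form the first hidden layer.

\paragraph{Linearizing the second layer.}
The second layer has to apply $T_\beta$ and multiply by $p_\beta$ at the same time. We expand the outer polynomials $T_\beta(u)$ in $O(\mu)$ functions $\sigma'(b_0+v_ju)$. Collecting terms gives polynomials $P_j$ of degree less than $\mu$ with
\[
p(x)\approx\sum_j\sigma'\bigl(b_0+v_jT_\mu(x)\bigr)P_j(x)
=\frac{d}{d\tau}\Big|_{\tau=0}\sum_j\sigma\bigl(b_0+v_jT_\mu(x)+\tau P_j(x)\bigr).
\]
A finite difference in $\tau$ replaces each summand by a constant number of neurons, whose pre-activations the first layer already spans. The coefficients of $p$ are thus stored in the matrix between the two layers. Differences of a high but fixed order keep the weights small.

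\paragraph{The two-layer theorem.}
In general we allow a different base in each coordinate. Write $\deg_i$ for the degree in $x_i$.

\begin{theorem}[Two-layer block]
\label{thm:block}
Let $\mu,\nu\in\N^d$ and $\eps,\eta\in(0,1]$. Let $p:Q\to\R^q$ be a polynomial map with $\|p\|_Q\le1$ and $\deg_ip<\mu_i\nu_i$ for all $i$. There is a network $\widetilde p$ with two hidden layers, of sizes at most $C\prod_i\mu_i$ and $Cq\prod_i\nu_i$, such that
\[
\|\widetilde p-p\|_Q\le\eps,\qquad\wt(\widetilde p)\le\Gamma(|\mu|+|\nu|)^C\eps^{-\eta}.
\]
The constant $C$ depends only on $\sigma,d,\eta$.
\end{theorem}

\section{Compressing all layers}
\label{sec:deep}

One block suffices for a teacher of any depth, and the remaining layers pass its output along. This gives the main result.

\begin{theorem}[Deep MLP compression]
\label{thm:deep}
Let $L\ge3$, $B\ge1$ and $\eta\in(0,1]$, and put
\[
N=k^{d/2}\min\{q,k^d\}^{1/2}.
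\]
For every $F\in\T_{L,B}$ there is a depth-$L$ network $\widetilde F$ of width at most $CN$ with
\[
\|\widetilde F-F\|_Q\le\eps,\qquad\wt(\widetilde F)\le\Gamma(CN^{1/d})^C\eps^{-\eta}.
\]
The constant $C$ depends only on $\sigma,d,L,B,\eta$.
\end{theorem}

For fixed $q$ the width is $O(k^{d/2})$. If $\sigma$ is also standard, the factor involving $\Gamma$ is $\exp(O(\sqrt k\log k))=\eps^{-o(1)}$ as $\eps\to0$. Since $\eta$ is arbitrary, the weight norm can then be made $O(\eps^{-A})$ for any given $A>0$.

\begin{remark}[Analytic targets]
\label{rem:analytic}
The proof uses only that $F$ is holomorphic and bounded in a complex neighborhood of $Q$. Any such scalar function is therefore approximated to error $O(\exp(-cn^{2/d}))$ by two hidden layers of width $n$.
\end{remark}

\paragraph{Inputs near a manifold.}
Let $\mathcal M\subset\R^d$ be an embedded real-analytic submanifold of dimension $1\le m<d$. Let $X\subseteq\mathcal M\cap[-\frac12,\frac12]^d$ be compact. For $0\le\delta\le\frac12$ define
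\[
\Omega_\delta=\{x:\dist_\infty(x,X)\le\delta\},\qquad s=1+\frac{k}{\log(1/\delta)},\qquad N_\delta=k^{m/2}s^{(d-m)/2},
\]
where $s=1$ if $\delta=0$.

\begin{theorem}[Near-manifold compression]
\label{thm:manifold}
Let $L\ge4$, $B\ge1$ and $\eta\in(0,1]$. For every $F\in\T_{L,B}$ there is a depth-$L$ network $\widetilde F$ of width at most $CN_\delta$ with
\[
\|\widetilde F-F\|_{\Omega_\delta}\le\eps,\qquad\wt(\widetilde F)\le\Gamma(C\sqrt k)^C\eps^{-\eta}.
\]
The constant $C$ depends only on $\sigma,d,q,L,B,\eta,\mathcal M,X$.
\end{theorem}

No global parameterization of $X$ is needed. The exponent is $m/2$ whenever the noise level $\delta$ is at most a fixed positive power of $\eps$. It is $d/2$ when $\delta>0$ is fixed.

\paragraph{Keeping the teacher's neurons.}
If the student must be obtained by pruning, or if there is only one hidden layer, the global expansion still removes the extra hypotheses of \citet{wang2026}.

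\begin{proposition}[Pruning without a radius condition]
\label{prop:prune}
Let $L\ge2$ and $F\in\T_{L,B}$. Deleting neurons and recomputing the outgoing weights of those that remain gives a network $\widetilde F$ with $\|\widetilde F-F\|_Q\le\eps$, whose width and weight norm are at most $Ck^d$. Here $C$ depends only on $\sigma,d,L,B$.
\end{proposition}

\paragraph{Critical width.}
For $A>0$, let $n_A(\eps,\Omega)$ be the least $n\ge1$ with the following property: every $F\in\T_{L,B}$ is within $\eps$ on $\Omega$ of a depth-$L$ network of width at most $n$ and weight norm at most $\eps^{-A}$. The student may depend on the teacher in any way.

\begin{theorem}[Critical width]
\label{thm:critical}
Let $\sigma$ be sigmoid, tanh, softplus or SiLU. Fix $d,q,L$, $B\ge1$ and $A>0$. The following hold as $\eps\to0$.
\begin{enumerate}
\item[(i)] If $\Omega\subseteq Q$ has nonempty interior, then
\[
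n_A(\eps,\Omega)=\begin{cases}\Theta\bigl((\log(1/\eps))^{d}\bigr),&L=2,\\[2pt]\Theta\bigl((\log(1/\eps))^{d/2}\bigr),&L\ge3.\end{cases}
\]
\item[(ii)] For the same $\Omega$, if $L\ge3$ and $A\ge A_0(\sigma,d,L,B)$, then $n_A(\eps,\Omega)=\Theta(N)$ uniformly in $q$.
\item[(iii)] If $L\ge4$ and $X$ has nonempty interior in $\mathcal M$, then $n_A(\eps,\Omega_\delta)=\Theta(N_\delta)$ uniformly in $\delta\in[0,\frac12]$.
\end{enumerate}
For GELU, the upper bounds in (i) hold as stated, and the lower bounds in (i) hold with $k=\log(1/\eps)$ replaced by $k/\log k$.
\end{theorem}

The case $L=2$ explains why layer-wise compression stops at the exponent $d$. Every scalar network in $\T_{2,B}$ occurs as a second-layer pre-activation of a deeper teacher. A method that preserves these pre-activations to accuracy $\eps$ with polynomial weights must therefore use order $k^d$ first-layer neurons in the worst case.

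\section{Discussion and outlook}
\label{sec:discussion}

For four common activations, we have determined the worst-case compressed width up to constant factors, and for GELU we have determined its exponent. A second hidden layer halves the exponent, and further layers leave it unchanged at any fixed depth. The factor $\min\{q,k^d\}^{1/2}$ shows how the saving disappears when many outputs must be preserved at once.

These results are asymptotic. The constants may grow rapidly with $d$, $L$ and $B$, and the construction relies on cancellation in finite differences. We have not tested it numerically. Three questions remain open.
\begin{enumerate}
\item \emph{Smaller weights.} Can width $O(k^{d/2})$ be reached with bounded or polylogarithmic weights?
\item \emph{Unrestricted weights.} Does the lower bound for the sigmoid survive without any bound on the student's weights? It cannot do so for every analytic activation, by the example of \citet{maiorov1999}.
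\item \emph{More general input sets.} Does Theorem~\ref{thm:manifold} hold with two hidden layers, or for analytic sets with singularities?
\end{enumerate}

\appendix

\section{Notations}
\label{app:notation}

\paragraph{Constants and indices.}
The letters $c,C$ denote positive constants that may change from line to line. They depend only on the parameters allowed in the statement being proved, and the choice of $b_0$ counts as part of $\sigma$. We write $\N=\{1,2,\dots\}$, $|\alpha|=\sum_i\alpha_i$ and $T_\alpha(x)=\prod_iT_{\alpha_i}(x_i)$. Since $\Gamma(u)\ge2^u\ge2$, any factor $C^u$ can be absorbed into a power of $\Gamma(u)$.

We fix $\rho\in(0,1]$ such that $\sigma$ is holomorphic near the closed complex disk of radius $\rho$ about $b_0$.

\paragraph{Polynomials.}
We use three elementary facts.
\begin{itemize}
\item[(P1)] Every Chebyshev coefficient of $p$ is at most $2^d\|p\|_Q$ in absolute value. This follows from orthogonality.
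\item[(P2)] If $\deg_ip\le\mu_i$, the monomial coefficients of $p$ have absolute sum at most $2^d6^{|\mu|}\|p\|_Q$. Indeed, there are at most $2^{|\mu|}$ Chebyshev terms, and the recurrence for $T_j$ bounds its coefficient sum by $3^j$.
\item[(P3)] A univariate polynomial of degree at most $j$ that is bounded by $1$ on a subinterval of $[-1,1]$ of length $2a$ is bounded by $T_j(2/a)\le(4/a)^j$ on $[-1,1]$. This is Chebyshev's growth inequality.
\end{itemize}

\section{Formal theory on two-layer compression}
\label{app:block}

\subsection{One set of neurons for all polynomials of a given degree}

\begin{lemma}[Coefficient extraction]
\label{lem:extract}
Let $n\ge2$ and $\xi_j=j/n$ for $1\le j\le n$. For each integer $0\le\alpha<n$ there are real numbers $\lambda_{\alpha,j}$ with
\[
\sum_j\lambda_{\alpha,j}\xi_j^\gamma=\mathbf 1_{\gamma=\alpha}\quad(0\le\gamma<n),\qquad\sum_j|\lambda_{\alpha,j}|\le11^n.
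\]
\end{lemma}

\begin{proof}
Let $\lambda_{\alpha,j}$ be the coefficient of $\xi^\alpha$ in $\prod_{l\ne j}(\xi-\xi_l)/(\xi_j-\xi_l)$. The identity is Lagrange interpolation of $\xi^\gamma$. The numerator has absolute coefficient sum at most $2^{n-1}$, and the denominator has modulus $(j-1)!\,(n-j)!/n^{n-1}$. Summing over $j$ gives at most $4^{n-1}n^n/n!\le(4e)^n\le11^n$.
\end{proof}

\begin{lemma}[Shared neurons]
\label{lem:shared}
Let $\phi\in\{\sigma,\sigma'\}$, $\mu\in\N^d$, $t\in(0,1]$, and let $J\ge2$ be an integer. There are $J^d\prod_i\mu_i$ vectors $w_j\in\R^d$ with $\|w_j\|_1\le\rho/2$ and the following property. For every polynomial $p$ with $\deg_ip\le\mu_i$ and $\|p\|_Q\le1$, there are real $c_j$ such that
\[
\Bigl\|p-\sum_jc_j\phi(b_0+w_j^\top x)\Bigr\|_Q\le\Gamma(|\mu|)^Ct^{J-d},\qquad\sum_j|c_j|\le\Gamma(|\mu|)^Ct^{-d}.
\]
Here $C$ depends only on $\sigma,d,J$.
\end{lemma}

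\begin{proof}
Fix $x\in Q$. The function $g(w)=\phi(b_0+w^\top x)$ is holomorphic and bounded on the polydisk $\|w\|_\infty\le\rho/d$, uniformly in $x$. Let $\phi_n$ be the Taylor coefficients of $\phi$ at $b_0$, so that $\phi_n=a_n$ or $\phi_n=(n+1)a_{n+1}$. Then $g(w)=\sum_\gamma g_\gamma w^\gamma$, where
\begin{equation}
\label{eq:g}
g_\gamma=\phi_{|\gamma|}\frac{|\gamma|!}{\gamma!}x^\gamma,\qquad|g_\gamma|\le C(d/\rho)^{|\gamma|}.
\end{equation}

In coordinate $i$, use Lemma~\ref{lem:extract} with $n=J\mu_i$, and call its nodes and coefficients $\xi^{(i)}$ and $\lambda^{(i)}$. Put
\[
h_i=\frac{\rho}{2d}\,t^{1/\mu_i},\qquad w_j=\bigl(h_1\xi^{(1)}_{j_1},\dots,h_d\xi^{(d)}_{j_d}\bigr).
\]
For $\alpha$ with $0\le\alpha_i\le\mu_i$, consider
\[
G_\alpha=h^{-\alpha}\sum_j\Bigl(\prod_i\lambda^{(i)}_{\alpha_i,j_i}\Bigr)g(w_j).
\]
Since $h^{-\alpha}\le(2d/\rho)^{|\mu|}t^{-d}$, the coefficients of this combination have absolute sum at most $C^{|\mu|}t^{-d}$.

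Insert the series for $g$. The terms with $\gamma_i<J\mu_i$ for all $i$ contribute exactly $g_\alpha$. Every other term satisfies
\[
|g_\gamma w_j^\gamma|\le C2^{-|\gamma|}t^{\sum_i\gamma_i/\mu_i}\le C2^{-|\gamma|}t^J.
\]
Hence $|G_\alpha-g_\alpha|\le C^{|\mu|}t^{J-d}$. By Eq.~\eqref{eq:g}, $g_\alpha$ is $x^\alpha$ times a number of modulus at least $1/\Gamma(|\mu|)$. Divide by that number and sum over the monomials of $p$, using (P2).
\end{proof}

\subsection{Digit splitting}

\begin{lemma}
\label{lem:digits}
Let $\mu,\nu\in\N^d$ and $u(x)=(T_{\mu_1}(x_1),\dots,T_{\mu_d}(x_d))$. Every polynomial $p$ with $\deg_ip<\mu_i\nu_i$ can be written as
\[
p(x)=\sum_{0\le\beta_i<\nu_i}T_\beta(u(x))\,p_\beta(x),\qquad\deg_ip_\beta<\mu_i,\qquad\sum_\beta\|p_\beta\|_Q\le C^{|\mu|+|\nu|}\|p\|_Q.
\]
\end{lemma}

\begin{proof}
First let $d=1$. We have $T_{j\mu}=T_j\circ T_\mu$. For $j\ge1$ and $0<l<\mu$,
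\[
T_{j\mu+l}=2\,(T_j\circ T_\mu)\,T_l-T_{(j-1)\mu+(\mu-l)}.
\]
By induction on $j$, each $T_{j\mu+l}$ with $0\le l<\mu$ is a combination of products $(T_\beta\circ T_\mu)T_{l'}$ with $\beta\le j$ and $l'<\mu$. The coefficients have absolute sum at most $2j+1$.

For general $d$, multiply these identities over the coordinates and apply them to the Chebyshev expansion of $p$. By (P1),
\[
\sum_\beta\|p_\beta\|_Q\le2^d\|p\|_Q\prod_i(\mu_i\nu_i)(2\nu_i).\qedhere
\]
\end{proof}

\subsection{The main theorem for two-layer compression}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Write $\Gamma=\Gamma(|\mu|+|\nu|)$ and $J=2d+1+\lceil(d+1)/\eta\rceil$. The parameter $t\in(0,1]$ is chosen at the end. First assume $q=1$.

\emph{Step 1: the outer polynomials.}
Apply Lemma~\ref{lem:shared} with $\phi=\sigma'$ and degrees $\nu$. It gives $J^d\prod_i\nu_i\le\Gamma^C$ vectors $v_j$, and coefficients $c_{\beta j}$ for each $T_\beta$ in Lemma~\ref{lem:digits}. Put $P_j=\sum_\beta c_{\beta j}p_\beta$. Since $u(Q)\subseteq Q$,
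\begin{equation}
\label{eq:step1}
\Bigl\|p-\sum_j\sigma'(b_0+v_j^\top u)\,P_j\Bigr\|_Q\le\Gamma^Ct^{J-d}.
\end{equation}
Moreover $\deg_iP_j<\mu_i$, and $\|P_j\|_Q\le H$ for a number $H=\Gamma^Ct^{-d}$.

\emph{Step 2: the products.}
Let $\xi_l,\lambda_{1,l}$ come from Lemma~\ref{lem:extract} with $n=J$, and put $\tau=\rho t/(4H)$. Suppose $z,y$ are real with $|z-b_0|\le\rho/2$ and $|y|\le H$. The Taylor coefficient of $\sigma$ of order $\gamma$ at $z$ is at most $C(2/\rho)^\gamma$ in modulus, and $|\tau\xi_ly|\le\rho t/4$. Therefore
\[
\Bigl|\sigma'(z)y-\frac1\tau\sum_{l=1}^J\lambda_{1,l}\,\sigma(z+\tau\xi_ly)\Bigr|\le\frac C\tau\sum_{\gamma\ge J}(t/2)^\gamma\le CHt^{J-1}.
\]
Define $g_{jl}=v_j^\top u+\tau\xi_lP_j$. Applying the last estimate to each term of Eq.~\eqref{eq:step1} gives
\begin{equation}
\label{eq:step2}
\Bigl\|p-\sum_{j,l}\frac{\lambda_{1,l}}\tau\,\sigma(b_0+g_{jl})\Bigr\|_Q\le\Gamma^Ct^{J-d-1},\qquad\sum_{j,l}\frac{|\lambda_{1,l}|}\tau\le\Gamma^Ct^{-d-1}.
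\end{equation}

\emph{Step 3: the first layer.}
Each $g_{jl}$ is a polynomial with $\deg_ig_{jl}\le\mu_i$ and $\|g_{jl}\|_Q\le3\rho/4\le1$. Apply Lemma~\ref{lem:shared} with $\phi=\sigma$ and degrees $\mu$. It gives one layer of $J^d\prod_i\mu_i$ neurons, and combinations $\widetilde g_{jl}$ of these neurons with $\|\widetilde g_{jl}-g_{jl}\|_Q\le\Gamma^Ct^{J-d}$. Set
\[
\widetilde p=\sum_{j,l}\frac{\lambda_{1,l}}\tau\,\sigma(b_0+\widetilde g_{jl}).
\]
The second hidden layer has $J^{d+1}\prod_i\nu_i$ neurons, and $\wt(\widetilde p)\le\Gamma^Ct^{-d-1}$.

The function $\sigma$ is Lipschitz on $[b_0-2,b_0+2]$. So, provided all $\|\widetilde g_{jl}-g_{jl}\|_Q\le1$, Eq.~\eqref{eq:step2} gives
\[
\|\widetilde p-p\|_Q\le\Gamma^{C_1}t^{J-2d-1}.
\]
We take $C_1$ large enough that the right side also bounds every $\|\widetilde g_{jl}-g_{jl}\|_Q$.

\emph{Step 4: the choice of $t$.}
Let $t=(\eps\Gamma^{-C_1})^{1/(J-2d-1)}$. The proviso then holds, and the error is at most $\eps$. Since $(d+1)/(J-2d-1)\le\eta\le1$, we have $t^{-d-1}\le\Gamma^{C_1}\eps^{-\eta}$. This proves the weight bound.

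The first layer does not depend on $p$. For $q$ outputs, share it and build a separate group of second-layer neurons for each output.
\end{proof}

\section{Multi-layer composition}
\label{app:deep}

\subsection{Polynomial approximation of the teacher}

\begin{lemma}[Uniform analyticity]
\label{lem:analytic}
There are $r\in(0,1]$ and $M\ge1$, depending only on $\sigma,L,B$, with the following property. Every hidden neuron or output coordinate $f$ of a teacher in $\T_{L,B}$ extends holomorphically to
\[
U=\{z\in\C^d:\dist_\infty(z,Q)<r\},
\]
and $|f|\le M$ there. Moreover, with $\varrho=1+r/2$,
\[
f=\sum_\alpha c_\alpha T_\alpha\ \text{ on }Q,\qquad|c_\alpha|\le2^dM\varrho^{-|\alpha|}.
\]
In particular $\sum_\alpha|c_\alpha|\le C$, and keeping the terms with all $\alpha_i<K$ leaves an error at most $C\varrho^{-K}$.
\end{lemma}

\begin{proof}
Put $Y_1=B$ and $Y_{\ell+1}=B\max\{1,\max_{|y|\le Y_\ell}|\sigma(y)|\}$. For inputs in $Q$, all pre-activations lie in $[-Y,Y]$, where $Y=\max_{\ell\le L}Y_\ell$. Choose $\tau\in(0,1]$ so that $\sigma$ is holomorphic near the convex set $\{z\in\C:\dist(z,[-Y,Y])\le\tau\}$. Let $G\ge1$ bound $|\sigma|$ and $|\sigma'|$ on this set, and put $r=\tau(BG)^{-L}$.

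Let $x\in Q$ and $\|z-x\|_\infty<r$. By induction on $\ell$, the layer-$\ell$ pre-activations at $z$ and $x$ differ by at most $B(BG)^{\ell-1}r\le\tau$. Every layer is therefore holomorphic on $U$, and $M=BG$ is a valid bound.

The map $\zeta_i\mapsto(\zeta_i+\zeta_i^{-1})/2$ sends the polyannulus $\varrho^{-1}\le|\zeta_i|\le\varrho$ into $U$. Its composition with $f$ is invariant under each inversion $\zeta_i\mapsto\zeta_i^{-1}$, so its Laurent series is a Chebyshev series. Cauchy's inequality gives the coefficient bound.
\end{proof}

\subsection{The deep theorem}
\label{app:deepproof}

We first record two facts about composition. When one network is fed into another, the two adjacent affine maps merge. The weight norm of the result is at most the product of the two values of $\max\{1,\wt\}$.

Next, consider a \emph{fixed} polynomial on a fixed cube, such as the identity or a product of boundedly many numbers. Rescale it and apply Lemma~\ref{lem:shared} with $J$ large in terms of $\eta$. This gives one hidden layer of width $C$, with error at most $\eps$ and weight norm at most $C\eps^{-\eta}$. We call these \emph{identity layers} and \emph{product layers}.

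\begin{proof}[Proof of Theorem~\ref{thm:deep}]
By Lemma~\ref{lem:analytic}, for $K=\lceil Ck\rceil$ the truncated Chebyshev series $p$ of $F$ satisfies $\|F-p\|_Q\le\eps/2$. The coefficients of each output have absolute sum at most a constant $C_2\ge1$.

Put $q_0=\min\{q,K^d\}$. If $q\le K^d$, let $p_0=p/C_2$. Otherwise, let $p_0$ list the $K^d$ polynomials $T_\alpha$ with all $\alpha_i<K$. In both cases $p_0$ has $q_0$ outputs and $\|p_0\|_Q\le1$. Also $p=Wp_0$ for a matrix $W$ whose rows have $\ell_1$ norm at most $C_2$.

In every coordinate take
\[
\mu=\bigl\lceil(q_0K^d)^{1/(2d)}\bigr\rceil,\qquad\nu=\lceil K/\mu\rceil.
\]
Then $\sqrt K\le\mu\le K$, so $\nu\le\mu$ and $\nu\le2K/\mu$. It follows that
\[
\max\{\mu^d,\ q_0\nu^d,\ q_0\}\le2^d\sqrt{q_0K^d}\le CN.
\]
Apply Theorem~\ref{thm:block} to $p_0$ with error $\eps'=\eps/(2C_2L)$ and exponent $\eta/L$. Append $L-3$ identity layers on $[-2,2]$ for each of the $q_0$ outputs, with the same error and exponent. The accumulated error is at most $L\eps'\le1$, so all values stay in $[-2,2]$. Finally apply $W$.

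The result has depth $L$, width at most $CN$, and error at most $\eps/2+C_2L\eps'=\eps$. Its weight norm is at most $\Gamma(2d\mu)^C\eps^{-\eta}$, and $\mu\le CN^{1/d}$.
\end{proof}

\subsection{Inputs near a manifold}

\begin{proof}[Proof of Theorem~\ref{thm:manifold}]
Distances in this proof are in the sup norm. Since $C$ may depend on $q$, we can treat the outputs in parallel and assume $q=1$. It suffices to reach error $C\eps$ and weight norm $\Gamma(C\sqrt k)^C\eps^{-(L+1)\eta}$, because $\eta$ and then $\eps$ can be rescaled.

We may also assume $\delta\le\delta_0$ for a small constant $\delta_0>0$. For $\delta>\delta_0$ we have $N_\delta\ge ck^{d/2}$, and Theorem~\ref{thm:deep} applies.

\emph{Step 1: charts.}
Locally, $\mathcal M$ is an analytic graph over $m$ of the coordinates. By compactness there are $r_0,G>0$ such that the following holds at every $x_0\in X$. The coordinates split as $x=(y,z)\in\R^m\times\R^{d-m}$. There is a holomorphic, $G$-Lipschitz map $g$ on the complex polydisk $\|y-y_0\|<r_0$, real at real points. Every $(y,z)\in X$ at distance less than $r_0$ from $x_0$ satisfies $z=g(y)$.

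Take $r,M$ from Lemma~\ref{lem:analytic}. Fix $a>0$ such that $1/a$ is an integer, $6a<r_0$ and $6a(1+G)\le r/4$. Require $\delta_0\le a$. For $\gamma\in\mathbb Z^d$ with $\|\gamma\|\le1/a$, let $I_\gamma=a\gamma+[-a,a]^d$. There are at most $C$ such boxes.

Call $\gamma$ \emph{active} if $I_\gamma$ meets $\Omega_\delta$. For each active $\gamma$, choose $x_0\in X$ within $2a$ of $a\gamma$ and use its chart. A point $(y,z)\in I_\gamma\cap\Omega_\delta$ lies within $3a$ of $x_0$. It also lies within $\delta$ of a point of $X$, which is then in the chart. Hence
\begin{equation}
\label{eq:normal}
\|z-g(y)\|\le(1+G)\delta\qquad\text{on }I_\gamma\cap\Omega_\delta.
\end{equation}

\emph{Step 2: local polynomials.}
For complex $y$ with $\|y-y_0\|\le6a$, the point $(y,g(y))$ is within $r/4$ of $x_0$. Expand $F$ in $z$ about $g(y)$:
\[
F(y,z)=\sum_\beta f_\beta(y)(z-g(y))^\beta,\qquad|f_\beta(y)|\le M(2/r)^{|\beta|}.
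\]
The coefficients $f_\beta$ are holomorphic in $y$. Put $S=1+\lfloor2k/\log(1/\delta)\rfloor\le2s$, with $S=1$ if $\delta=0$. Let $F_S$ be the sum of the terms with all $\beta_i<S$.

For small $\delta_0$ we have $2(1+G)\delta/r\le\sqrt\delta\le\frac12$. Then Eq.~\eqref{eq:normal} gives $|F-F_S|\le C\delta^{S/2}\le C\eps$ on $I_\gamma\cap\Omega_\delta$. For complex $\|y-y_0\|\le6a$ and all $z\in[-1,1]^{d-m}$, we have $\|z-g(y)\|\le2$. So $|F_S|\le C_3^S$ there, with $C_3$ independent of $\delta_0$. Shrinking $\delta_0$ ensures $C_3^S\le C_3\eps^{-\eta}$.

Now expand $F_S$ in $y$ about $y_0$, and keep the terms of degree less than $K_1=\lceil3k\rceil$ in each coordinate. Call this polynomial $p_\gamma$. Since $2^{-K_1}\le\eps^2$, Cauchy's inequality on the polydisk of radius $6a$ gives
\begin{equation}
\label{eq:local}
\begin{aligned}
|F-p_\gamma|&\le C\eps&&\text{on }I_\gamma\cap\Omega_\delta,\\
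|p_\gamma|&\le C\eps^{-\eta}&&\text{on }Q\cap\{\|y-y_0\|\le3a\},\\
|F|+|p_\gamma|&\le e^{C_4k}&&\text{on }Q.
\end{aligned}
\end{equation}
For inactive $\gamma$ put $p_\gamma=0$.

\emph{Step 3: a polynomial partition of unity.}
Let $K_2=\lceil8(C_4+1)k/a^2\rceil$. For $t\in[-1,1]$, average $K_2$ independent $\pm1$ variables of mean $t$. Round the average to the nearest multiple of $a$, breaking ties upward. Let $\chi_j(t)$ be the probability that the result is $aj$.

Each $\chi_j$ is a polynomial of degree at most $K_2$. On $[-1,1]$ these polynomials are nonnegative and sum to $1$. If $|t-aj|>a$, the event forces a deviation of at least $a/2$ from the mean. Hoeffding's inequality then gives
\begin{equation}
\label{eq:cutoff}
\chi_j(t)\le2e^{-K_2a^2/8}\le2\eps e^{-C_4k}.
\end{equation}
Put $\chi_\gamma(x)=\prod_i\chi_{\gamma_i}(x_i)$. For $x\in\Omega_\delta$,
\[
\Bigl|F(x)-\sum_\gamma\chi_\gamma(x)p_\gamma(x)\Bigr|\le\sum_\gamma\chi_\gamma(x)\,|F(x)-p_\gamma(x)|\le C\eps.
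\]
Here boxes containing $x$ are active, and the first line of Eq.~\eqref{eq:local} applies to them. For the other boxes we use its third line and Eq.~\eqref{eq:cutoff}.

\emph{Step 4: the network.}
For active $\gamma$, let $P_\gamma$ be $p_\gamma$ times the $m$ factors of $\chi_\gamma$ that belong to the $y$ coordinates. If each of these coordinates is within $a$ of $a\gamma_i$, the second line of Eq.~\eqref{eq:local} bounds $P_\gamma$. Otherwise its third line and Eq.~\eqref{eq:cutoff} do. Thus $\|P_\gamma\|_Q\le E$ for a number $E=C\eps^{-\eta}\ge1$.

The polynomial $P_\gamma$ has degree less than $K_1+K_2$ in each $y$ coordinate and less than $S$ in each $z$ coordinate. Apply Theorem~\ref{thm:block} to $P_\gamma/E$, taking $\mu_i=\nu_i$ to be the square roots of these bounds, rounded up. This needs width at most $CN_\delta$. Apply it also to each of the remaining $d-m$ univariate factors of $\chi_\gamma$, with $\mu_i=\nu_i=1$ in the unused coordinates. Each needs width at most $C\sqrt k\le CN_\delta$. Use error $\eps/E$ throughout, and place all these blocks in parallel.

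A product layer on $[-2,2]^{d-m+1}$ multiplies the factors for each $\gamma$, again with error $\eps/E$. Multiply by $E$, sum over $\gamma$, and append $L-4$ identity layers. The error on $\Omega_\delta$ is at most $C\eps$.

We have $S\le Ck$ and $(\eps/E)^{-\eta}\le C\eps^{-2\eta}$. The blocks, the product layer, the factor $E$ and the identity layers therefore give weight norm at most
\[
\Gamma(C\sqrt k)^C\,\eps^{-2\eta}\,\eps^{-2\eta}\,\eps^{-\eta}\,\eps^{-(L-4)\eta}=\Gamma(C\sqrt k)^C\eps^{-(L+1)\eta}.\qedhere
\]
\end{proof}

\subsection{Pruning}
\label{app:prune}

\begin{proof}[Proof of Proposition~\ref{prop:prune}]
We use the maximum-volume selection of \citet{wang2026}, with Chebyshev coefficients in place of derivatives. Put $D=K^d$ and $\zeta=C\varrho^{-K}$. By Lemma~\ref{lem:analytic}, each neuron $h_i$ in a given layer of the teacher is within $\zeta$ of a polynomial $\pi_i$ in a fixed $D$-dimensional space.

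Among the $\pi_i$, choose a basis $(\pi_j)_{j\in\mathcal K}$ of their span whose determinant, in fixed coordinates on that span, has maximal modulus. Then $|\mathcal K|\le D$. By Cramer's rule, $\pi_i=\sum_{j\in\mathcal K}c_{ij}\pi_j$ with $|c_{ij}|\le1$. Hence $\|h_i-\sum_jc_{ij}h_j\|_Q\le(1+D)\zeta$. Keep the neurons in $\mathcal K$ and multiply the outgoing matrix on the right by $(c_{ij})$. Doing this in every layer gives weight norm at most $DB$.

Let $\Delta_\ell$ be the largest error in a retained layer-$\ell$ pre-activation, so that $\Delta_1=0$ and $\Delta_L$ is the output error. The function $\sigma$ is Lipschitz on $[-Y-1,Y+1]$, with $Y$ as in the proof of Lemma~\ref{lem:analytic}. As long as $\Delta_\ell\le1$, we therefore have
\[
\Delta_{\ell+1}\le B(1+D)\zeta+CDB\,\Delta_\ell.
\]
For $K=\lceil Ck\rceil$ with a sufficiently large constant, induction gives $\Delta_\ell\le(CD)^\ell\zeta\le\eps$ for all $\ell\le L$.
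\end{proof}

If $\sigma$ is a polynomial, all neurons are polynomials of bounded degree. The same proof then applies with constant $K$ and $\zeta=0$.

\section{Information-theoretic lower bounds}
\label{app:lower}

\subsection{Packing the teacher class}

\begin{lemma}
\label{lem:lower}
Let $\sigma$ be globally Lipschitz, and let $L\ge2$, $B\ge1$, $A>0$. There are $c,C_0>0$, depending only on $\sigma,d,L,A$, with the following property. Let $K\in\N$, and let $V$ be a $D$-dimensional space of polynomials of degree at most $K$ in each coordinate. Suppose that, for some $E\ge1$,
\begin{equation}
\label{eq:lowerhyp}
\|p\|_Q\le E\|p\|_\Omega\quad(p\in V),\qquad\bigl(E\,\Gamma(dK)\bigr)^{C_0}\le1/\eps.
\end{equation}
Then $n_A(\eps,\Omega)\ge cD$ if $L=2$, and $n_A(\eps,\Omega)\ge c\min\{D,\sqrt{qD}\}$ if $L\ge3$.
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma(dK)$ and $\zeta=\eps^{1/(2d+2)}$. The hypothesis gives $\eps\le2^{-C_0}$. For large $C_0$ we therefore have $3\zeta\le\sqrt\zeta$.

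\emph{Step 1: separated polynomials.}
Equip $V^q$ with the norm $\|\cdot\|_\Omega$. Let $\mathcal P$ be a maximal $3\zeta$-separated subset of its unit ball. The balls of radius $3\zeta$ about its points cover the unit ball. Comparing volumes gives
\begin{equation}
\label{eq:packing}
\log|\mathcal P|\ge qD\log\frac1{3\zeta}\ge\frac{qDk}{4d+4}.
\end{equation}
Use Lemma~\ref{lem:shared} with $\phi=\sigma$, $J=d+1$ and all $\mu_i=K$. Call its constant $C_1$, and put $Z=E\Gamma^{C_1}$ and $t=\zeta/Z$. For $p\in\mathcal P$, apply the lemma to each coordinate of $p/E$ and multiply by $E$. This gives a one-hidden-layer network $\widehat p$ with $\|\widehat p-p\|_Q\le\zeta$. Its output rows have $\ell_1$ norm at most $H=Z^{d+1}\zeta^{-d}$. On $\Omega$, the networks $\widehat p$ are $\zeta$-separated and bounded by $2$.

\emph{Step 2: separated teachers.}
Put $\kappa=1/(2+2|a_0|)$ and $\psi(y)=\kappa(\sigma(b_0+y)-a_0)$. Let $\Psi$ be the $(L-2)$-fold iterate of $\psi$, which is the identity if $L=2$. We have $\psi(0)=0$ and $\psi'(0)\ne0$. So there are $c_1>0$ and $y_*\in(0,1]$ such that
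\[
|\Psi(y)-\Psi(y')|\ge c_1|y-y'|\qquad\text{for }|y|,|y'|\le y_*.
\]
Let $\theta=y_*/(2H)$, and define $F_p=\Psi(\theta\widehat p)$ coordinatewise.

This is a depth-$L$ network. Its first-layer rows, including biases, have norm at most $\rho/2+|b_0|\le1$. Its second-layer rows have norm at most $\theta H+|b_0|\le1$. All later rows have norm at most $\kappa+\kappa|a_0|+|b_0|\le1$. Thus $F_p\in\T_{L,1}\subseteq\T_{L,B}$.

Since $\|\theta\widehat p\|_\Omega\le y_*$, distinct $p,p'\in\mathcal P$ satisfy
\[
\|F_p-F_{p'}\|_\Omega\ge c_1\theta\zeta=\tfrac12c_1y_*Z^{-d-1}\sqrt\eps\ge3\eps.
\]
The last inequality follows from Eq.~\eqref{eq:lowerhyp} when $C_0$ is large.

\emph{Step 3: counting students.}
Let $n=n_A(\eps,\Omega)$ and $\Lambda=\eps^{-A}$. We may assume $n\le D$. Then $n\le(K+1)^d\le\Gamma\le1/\eps$. Choose a student for each $F_p$, and add neurons with zero weights until every hidden layer has size $n$. These students are $\eps$-separated on $\Omega$. Their common number $P$ of parameters satisfies
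\[
P\le Cqn\quad(L=2),\qquad P\le C(n^2+qn)\quad(L\ge3).
\]

Suppose the parameters of two students differ by at most $\omega$ entrywise. Since $\sigma$ is globally Lipschitz, their layer-$\ell$ neurons are bounded by $C\Lambda^\ell$ on $Q$. Their largest pre-activation differences satisfy
\[
\Delta_1\le(d+1)\omega,\qquad\Delta_{\ell+1}\le C\Lambda\Delta_\ell+Cn\Lambda^\ell\omega.
\]
So their outputs differ by at most $Cn\Lambda^L\omega$.

The parameter vectors of our students are therefore $\eps/(Cn\Lambda^L)$-separated points of $[-\Lambda,\Lambda]^P$. Hence
\[
\log|\mathcal P|\le P\log\bigl(1+Cn\Lambda^{L+1}/\eps\bigr)\le CPk.
\]
Comparison with Eq.~\eqref{eq:packing} gives $P\ge cqD$, and both claims follow.
\end{proof}

\subsection{The critical width}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
\emph{Upper bounds.}
For $L=2$ use Proposition~\ref{prop:prune}. For the rest of (i), and for (iii), use Theorems~\ref{thm:deep} and~\ref{thm:manifold} with $\eta<A$. By Lemma~\ref{lem:standard}, $\Gamma(C\sqrt k)^C=\eps^{-o(1)}$ for all five activations. So the weight norm is at most $\eps^{-A}$ for small $\eps$.

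For (ii), use Theorem~\ref{thm:deep} with $\eta=1$. Since $N^{1/d}\le k$ and $\Gamma(u)\le C^u$, the weight norm is at most $\eps^{-A_0}$, with $A_0$ independent of $q$.

\emph{Lower bounds in (i) and (ii).}
Let $V$ be the space of all polynomials of degree at most $K$ in each coordinate, so that $D=(K+1)^d$. Since $\Omega$ contains a cube, (P3) allows $E=C^K$. For the first four activations, Eq.~\eqref{eq:lowerhyp} holds with $K=\lfloor ck\rfloor$ when $c$ and then $\eps$ are small. For GELU it holds with $K=\lfloor ck/\log k\rfloor$. Now apply Lemma~\ref{lem:lower}, whose constants do not depend on $q$.

\emph{Lower bound in (iii).}
For a suitable splitting $x=(y,z)$, the set $X$ contains a graph $\{(y,g(y)):y\in I\}$ over a cube $I\subset\R^m$. Hence $\Omega_\delta$ contains all $(y,z)$ with $y\in I$ and $\|z-g(y)\|_\infty\le\delta$. Put
\[
K=\lfloor ck\rfloor,\qquad S=\Bigl\lfloor\frac{K\log2}{\log(1/\delta)}\Bigr\rfloor\le K,
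\]
with $S=0$ if $\delta=0$. Let $V$ consist of the polynomials of degree at most $K$ in each $y$ coordinate and at most $S$ in each $z$ coordinate.

For fixed $y\in I$, apply (P3) in the $z$ coordinates. Each costs a factor $(4/\delta)^S\le8^K$, and no factor is needed when $\delta=0$. Then, for fixed $z$, apply (P3) in the $y$ coordinates. This allows $E=C^K$, uniformly in $\delta$, so Eq.~\eqref{eq:lowerhyp} holds for small $c$. Finally,
\[
D=(K+1)^m(S+1)^{d-m}\ge c'k^ms^{d-m}=c'N_\delta^2.
\]
Lemma~\ref{lem:lower} completes the proof.
\end{proof}

\section{Standard activations}
\label{app:standard}

\begin{proof}[Proof of Lemma~\ref{lem:standard}]
We show that almost every $b_0\in[-\frac12,\frac12]$ works. Outside a countable set of $b_0$, all $a_j$ are nonzero. It therefore suffices to bound $|a_j|$ from below for large $j$.

Sigmoid, tanh and SiLU are meromorphic. Their poles are simple and lie at the odd multiples of $i\omega$, where $\omega=\pi/2$ for tanh and $\omega=\pi$ otherwise. Let $R\ne0$ be the residue at $i\omega$, and write $i\omega-b_0=r_1e^{i\theta}$. Subtracting the principal parts at $\pm i\omega$ and applying Cauchy's inequality gives, for some $r_2>r_1$,
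\[
a_j=-2|R|\,r_1^{-j-1}\cos\bigl((j+1)\theta-\arg R\bigr)+O(r_2^{-j}).
\]
The set of $\theta\in(0,\pi)$ where the cosine has modulus less than $j^{-2}$ has measure $O(j^{-2})$. The map $b_0\mapsto\theta$ is a diffeomorphism onto its image. By the Borel--Cantelli lemma, for almost every $b_0$ we have $|a_j|\ge cj^{-2}r_1^{-j}$ for all large $j$. Hence $\Gamma(u)\le C^u$. The same conclusion holds for softplus, whose derivative is the sigmoid.

For GELU, $\sigma''(y)=(2-y^2)\varphi(y)$, where $\varphi$ is the standard Gaussian density. By induction, $\sigma^{(j)}=\pm H_j\varphi$ for $j\ge2$, with $H_j$ a monic polynomial of degree $j$. The real points within $j^{-3}$ of a complex root of $H_j$ form a set of measure at most $2j^{-2}$. By the Borel--Cantelli lemma, for almost every $b_0$ and all large $j$,
\[
|a_j|\ge\varphi(b_0)\,j^{-3j}/j!\ge c\,j^{-4j}.
\]
Hence $\Gamma(u)\le(2u)^{Cu}$.
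\end{proof}

\end{document}
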